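# Compressed Factorization Below the Rank: Optimal Designs and Lower Bounds for Every Measurement Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far can data be compressed before its sparse factors are lost? Sharan, Tai, Bailis and Valiant showed that about $r+k$ measurements per sample determine a rank-$r$ factorization with $k$-sparse factors, and regarded the rank as a barrier. We determine the limit for recovering the sparse factors, over all measurement matrices and up to logarithms, in the random models of their experiments with $k<r$ and ambient dimension at least $rk$. For sparse PCA the limit is $\sqrt{rk}$. For non-negative factorization the dimension can approach $k$, and we find the optimal number of samples along the way. A sparse binary matrix and a polynomial-time algorithm attain these limits. Our matrix measures a few coordinates much more heavily than the others, and we prove that low-degree algorithms for sparse PCA require this. Below the rank, if no leverage score exceeds $L$ times the average, they need $k\sqrt r/L$ measurements, and we give a matching algorithm. With the original measurement matrices, they can fail at dimensions polynomially larger than those at which the factorization is already unique.

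## 1 Introduction

We study data that is observed only through a fixed linear sensor. The data matrix is $M=WH$, where $W\in\mathbb R^{n\times r}$ has $k$-sparse columns and $H\in\mathbb R^{r\times m}$ holds the coefficients of $m$ samples. The observer knows a measurement matrix $P\in\mathbb R^{d\times n}$ and sees $\tilde M=PM$. Often the object of interest is $W$. In gene expression studies, for example, its columns describe groups of genes that act together.

Sharan et al. [1] considered a random sparse $W$ and a random sparse binary $P$. They proved that $O((r+k)\log n)$ rows make $(PW)H$ the sparsest factorization of $\tilde M$, after which sparse recovery returns $W$. They argued that this is nearly optimal, since one column already needs about $k$ measurements and uniqueness fails when $d<r$.

The second point is correct when $H$ is arbitrary. In PCA, however, the rows of $H$ are orthonormal, and in both synthetic experiments of [1] its entries are independent. Their theorem also leaves open whether the sparsest factorization can be found efficiently. We therefore ask: *over all measurement matrices, how few rows suffice to recover the sparse factors, and what must the matrix look like for recovery to be efficient?*

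**Contributions.** We consider independent coefficients with cumulants $\kappa_j$, and assume $rk\le n$. The informal statements omit logarithmic factors. Our first result goes below the rank.

**Theorem 1 (informal).** *Let $k\le d\le r$. If $\kappa_q\ne0$ and $d^q\ge rk$, then a sparse binary matrix with $d$ rows permits recovery of $W$ in polynomial time from $k(r/d)^q$ samples.*

Taking $q=2$ gives $d=\sqrt{rk}$ with $m=r$ samples, the number that a rank-$r$ matrix has in any case. The second result shows that no other choice of sensor does better.

**Theorem 2 (informal).** *Let $q$ be the least order with $\kappa_q\ne0$ and $d^q\ge rk$. For every real matrix $P$, every estimator needs $k(r/d)^q$ samples, even to correlate with a constant fraction of the columns of $W$. If no such $q$ exists, polynomially many samples do not suffice.*

The matrices of [1] treat all coordinates alike, while ours favors a small subset. We measure this by the *imbalance* $L$ of $P$, the ratio of its largest leverage score to the average one.

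**Theorem 3 (informal).** *In the sparse PCA model, for every $P$ with imbalance $L$, low-degree polynomials fail unless*
$$d\ \ge\ \min\{k\sqrt r/L,\ (rk/L)^{2/3}\}.$$

Below the rank, a polynomial-time algorithm matches this bound for every $L\le\sqrt k$ (Proposition 1). Thus $\sqrt k$ is the imbalance at which the computational and statistical limits meet.

The matrices of [1] have $L\le2$. When $k=r$, their theorem gives uniqueness at $d\approx r$, whereas low-degree recovery requires $d\ge r^{4/3}$. This is evidence that their guarantee cannot be made algorithmic in general, even in a model where the uncompressed problem is easy.

## 2 Related Work

The closest upper bound other than [1] is the covariance sketching theorem of Dasarathy et al. [2]. It recovers an $n\times n$ matrix $\Sigma$ with $\Delta$ non-zero entries per row from $P\Sigma P^\top$ when $d$ is of order $\sqrt{n\Delta}\log n$. Applied to the exact covariance $WW^\top$, it needs about $\sqrt{nk}\ge k\sqrt r$ rows. This can already be below the rank when $k<\sqrt r$. Theorem 1 improves it by at least $\sqrt k$, up to logarithms.

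Other work on sparse low-rank matrices uses linear measurements that act on the whole matrix [3, 4]. Azizyan et al. [5] estimate a covariance using a fresh projection for each sample. Neither type of measurement is available with a fixed sensor.

When $d<r$, the compressed samples follow an overcomplete independent component analysis model. Cumulant methods learn such models from polynomially many samples under non-degeneracy conditions [6], and Anderson et al. [7] prove exponential lower bounds in low dimension. In our problem the designer of $P$ controls the distribution of the mixing matrix $PW$. A lower bound must therefore hold however degenerate that distribution is.

We use the low-degree estimation framework of Schramm and Wein [8]. Mao and Wein [9] determine the threshold for one sparse vector planted among Gaussian vectors, and their result suggests our exponent $2/3$. Here all $r$ vectors are sparse and are seen through an arbitrary matrix. Low-degree bounds are evidence of hardness and have known exceptions [10].

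On the technical side, our algorithm combines hashing and medians [11, 12] with anchor words [13]. Theorem 2 uses a covering bound on mutual information [14], a population version of a reweighting lemma of Cohen et al. [15], and a method for bounding transport distances by Gaussian integration by parts [16–18]. Our cumulant estimate for sampling without replacement follows the approach of Féray [19].

## 3 Compressed Factorization Below the Rank

This section sets out the model, the measurement matrices and the algorithm.

**Notation.** We write $W_i$ for the $i$th column of $W$. The norm $\|\cdot\|$ is Euclidean on vectors and tensors. Let $\Lambda=\lceil\log n\rceil$. The notation $\tilde O$ hides powers of $\Lambda$, and $a\ll b$ means $a\le b/\Lambda^C$ for a sufficiently large constant $C$. Constants may depend on $q$ and on the fixed parameters of the model. We assume $rk\le n$ throughout.

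**Data Model.** The columns of $W$ are independent. Each has a uniformly random support of size $k$, filled with independent draws from a fixed continuous subgaussian law.

The entries of $H$ are independent draws from a fixed, known subgaussian law $\mathcal H$ with cumulants $\kappa_j$. We assume that $\mathcal H$ has a density bounded away from zero on some interval.

We observe $\tilde M=P(WH+\mathcal E)$. The noise $\mathcal E$ has independent $N(0,\sigma^2rk/n)$ entries for a known constant $\sigma\ge0$, so the noiseless case is included.

In the *PCA model* both laws are $N(0,1)$. In the *NMF model* both are $|N(0,1)|$. These are the factor distributions in Section 5.1 of [1].

The algorithm needs only a deterministic property of $W$.

**Definition 1.** Fix $c\in(0,1]$. A row is *private* to column $i$ if its only non-zero entry is in column $i$ and has magnitude at least $c$. A matrix with $k$-sparse columns is *regular* if:

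1. its entries are at most $\Lambda$ in magnitude, and each row has at most $\Lambda$ non-zero entries;
2. the supports of any two columns share at most $\Lambda$ rows;
3. each column has at least $ck$ private rows.

**Measurement Matrices.** Put each coordinate in a set $A$ of *anchors* independently with probability $\Lambda^4/k$. Let $R=10\Lambda+1$ and $b=\lfloor d/(qR)\rfloor$. In each of $R$ repetitions, draw independent uniformly random maps
$$g_1,\dots,g_{q-1}:A\to[b],\qquad g_q:[n]\to[b].$$
A *bucket* is the preimage of a point under one of these maps. The rows of $P$ are the indicator vectors of the buckets. Thus $P$ is binary, with at most $d$ rows and $O(\log n)$ ones per column.

**Recovering the Factors.** For each anchor $a$, the algorithm estimates $F_a=\sum_iW_{ai}^{q-1}W_i$. This is a multiple of a column when $a$ is private. Let $\operatorname{dist}(u,v)=\min_\pm\|u\pm v\|_\infty$.

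> **Algorithm 1: Compressed Factorization from Anchors**
>
> **Input:** $\tilde M$, $P$ and an accuracy $\eta\le1$. Set $\delta=c^2\eta/(100\Lambda^2)$.
>
> 1. For $a\in A$, $j\in[n]$ and each repetition, compute the empirical joint cumulant of the $q$ rows of $\tilde M$ indexed by $g_1(a),\dots,g_{q-1}(a),g_q(j)$. If $q=2$, subtract the known noise covariance. Divide by $\kappa_q$, and let $\hat F_a(j)$ be the median over repetitions.
> 2. Discard $a$ if $|\hat F_a(a)|<c^q/2$. Otherwise set $\hat u_a=\hat F_a/|\hat F_a(a)|^{1-1/q}$.
> 3. Accept $\hat u_a$ if $\operatorname{dist}(\hat u_a,\hat u_{a'})\le2\delta$ for more than $\Lambda^3$ remaining anchors $a'$.
> 4. Output a maximal set of accepted vectors with pairwise distances above $c/2$.

## 4 Theoretical Guarantees

We state the results and sketch the arguments here. Full proofs are in the appendices.

### 4.1 Recovery Below the Rank

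**Theorem 1.** *Fix $q\ge2$ with $\kappa_q\neq0$, and let $0<\eta\le1$. Suppose*
$$1\ll k\ll d\le r,\qquad rk\ll d^q,\qquad k(r/d)^q/\eta^2\ll m.$$
*For every regular $W$, with probability $1-o(1)$, Algorithm 1 returns the columns of $W$, up to order and sign, with entrywise error at most $\eta$. A random $W$ is regular with probability $1-o(1)$ for a suitable constant $c$.*

*If $q=2$, $\sigma=0$, and $H$ is instead any matrix with $HH^\top=I$, then the algorithm recovers $W$ exactly with probability $1-o(1)$, on using $\tilde M\tilde M^\top$ in Step 1 and $\delta=0$.*

*Proof sketch.* The cumulant tensor of the uncompressed data has about $rk^q$ non-zero entries. Restricting $q-1$ of its modes to anchors leaves $\tilde O(rk)$ entries, which still determine $W$. The cumulants of the measurements hash these entries into $b^q$ cells with few collisions. ∎

### 4.2 A Lower Bound for Every Measurement Matrix

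**Theorem 2.** *Fix $q\ge2$ and $\eta>0$. Suppose $1\ll k$, $d\ll r$, and*
$$m\ll k(r/d)^q,\qquad d^j\ll rk\ \text{ for every } j<q \text{ with } \kappa_j\ne0 .$$
*Let $P\in\mathbb R^{d\times n}$ be arbitrary, and let an estimator map $\tilde M$ to a list of at most $n$ unit vectors. The expected fraction of columns for which some listed $u$ satisfies $|\langle u,W_i\rangle|\ge\eta\|W_i\|$ is $o(1)$, uniformly in $P$ and the estimator.*

*Proof sketch.* Half of the columns supply Gaussian noise that masks the others. In suitable coordinates, almost every other compressed column has squared length $\tilde O(d/r)$ relative to this noise, whatever $P$ is. We give the estimator all cumulant tensors of order below $q$ to high precision. They contain too few bits to describe $W$. Once they are known, each sample reveals only $\tilde O((d/r)^q)$ further bits per column. ∎

**Corollary 1.** *Let $k<d<r$ be fixed positive powers of $n$, with $\log_d(rk)$ not an integer. Let $q$ be the least order with $\kappa_q\ne0$ and $d^q>rk$. Over all $P$, the optimal number of samples for recovering $W$ to small constant entrywise error is $\tilde\Theta(k(r/d)^q)$, and it is attained in polynomial time. If no such $q$ exists, no polynomial number of samples suffices.*

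The last assertion follows by taking $q$ arbitrarily large in Theorem 2. In the PCA model only $\kappa_2$ is non-zero, so the threshold is $d=\sqrt{rk}$.

In the NMF model, the even moments are integers and the odd moments are integer multiples of $\sqrt{2/\pi}$. Hence $\kappa_j$ is an integer polynomial of degree $j$ in this transcendental number, and never vanishes. So $q=\lceil\log_d(rk)\rceil$, and the sample complexity jumps by a factor $r/d$ at each dimension $(rk)^{1/q}$.

### 4.3 Efficient Recovery Requires Imbalance

Let $P$ have rank $d$, and let $\Pi$ be the orthogonal projection onto its row space. The leverage scores $\Pi_{jj}$ have average $d/n$, so the imbalance is $L=(n/d)\max_j\Pi_{jj}$.

As the quantity to estimate we take an entry of $WW^\top$, which does not depend on the order or signs of the columns.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds in the PCA model, for every $m$. Let $D\ge2$ and $r,k\ge8D^2$. Let $P$ have rank $d$ and imbalance $L$, where*
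$$d\le D^{-C}\min\{k\sqrt r/L,\ (rk/L)^{2/3}\}.$$
*Then for all $j\ne j'$, every polynomial in $\tilde M$ of degree at most $D$ has correlation at most $r^{-1/2}$ with $(WW^\top)_{jj'}$. Its coefficients may depend arbitrarily on $P,j,j'$.*

*Proof sketch.* After averaging over $H$, the polynomial is invariant under rotations of the columns of $PW$. By symmetry, its expected derivatives are small if no column is differentiated more than twice. Rotation invariance lets us move two derivatives from any column to an unused one. The errors involve only cumulants of order at least four, which the leverage scores control. ∎

To apply the theorem to [1], let the columns of $P$ be independent, each with $p<d$ ones in uniformly random positions. Put $\Sigma=\mathbb E P_jP_j^\top$. By symmetry, $P_j^\top\Sigma^{-1}P_j=d$ always. If $d\ll n$, the matrix Chernoff bound (Appendix B) gives $PP^\top\succeq n\Sigma/2$ with probability $1-o(1)$. Hence $L\le2$.

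When $d\le r$, the hypothesis on $d$ follows from $d\le D^{-2C}k\sqrt r/L$. The next result matches this bound.

**Proposition 1.** *In the PCA model, let $1\ll k$, $1\le L\le\sqrt k$ and $k\sqrt r/L\ll d\ll r$. There is a random sparse $\{0,\pm1\}$ matrix with at most $d$ rows such that, with probability $1-o(1)$, its imbalance is at most $2L$ and $W$ can be recovered in polynomial time from polynomially many samples. Recovery is up to order and sign, with entrywise error $o(1)$.*

## 5 Discussion and Conclusion

The rank limits recovery of the coefficients $H$, which we do not attempt. The sparse factors survive much stronger compression. For sparse PCA below the rank, our bounds place the threshold for efficient recovery at $\sqrt{rk}+k\sqrt r/L$. The first term is necessary for all estimators, and the second for low-degree polynomials.

We have not optimized the logarithmic factors, and we do not prove that the bound $(rk/L)^{2/3}$ is attained above the rank. It would also be interesting to treat $rk\gg n$, where private rows disappear.

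## A Proof of Theorem 1: Recovery Below the Rank

**Random matrices are regular.** The number of non-zero entries in a row is binomial with mean $rk/n\le1$. The overlap of two supports is hypergeometric with mean $k^2/n\le1$. Each exceeds $\Lambda$ with probability at most $1/\Lambda!=n^{-\omega(1)}$. Subgaussian tails bound the entries.

The number of rows missed by $r-1$ given columns has mean $n(1-k/n)^{r-1}\ge n/e$. It is a sum of negatively associated indicators, so it is at least $n/3$ except with probability $e^{-\Omega(n)}$. For small $c$, the remaining column then has $ck$ private rows except with probability $e^{-\Omega(k)}$. A union bound proves regularity.

Now fix a regular $W$. With probability $1-o(1)$, every column has at most $2\Lambda^4$ anchors in its support and at least $c\Lambda^4/2$ private anchors. Condition on such a set $A$, with $|A|\le2\Lambda^4n/k$.

**Collisions.** Let $T=\sum_iW_i^{\otimes q}$, restricted to $A^{q-1}\times[n]$. By multilinearity of cumulants, one repetition of Step 1 estimates the sum of $T$ over the product of the chosen buckets. This sum includes $T(a,\dots,a,j)=F_a(j)$.

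A tuple that differs from $(a,\dots,a,j)$ in $l$ positions lies in that product with probability $b^{-l}$. Each column accounts for $\tilde O(k)$ non-zero entries of $T$. The entries agreeing with $(a,\dots,a,j)$ in some position come from at most $2\Lambda$ columns. So the probability that the sum contains another non-zero entry is
$$\tilde O(rk/b^q+k/b)\le1/10 .$$
By Hoeffding's inequality, with probability $1-o(1)$, a majority of repetitions have no collision for each pair $(a,j)$.

**Sampling error.** By Chernoff bounds, the following hold for all buckets with probability $1-o(1)$:

- A bucket contains $\tilde O(1)$ non-zero entries of any one column.
- A bucket of $g_1,\dots,g_{q-1}$ contains $\tilde O(r/d)$ non-zero entries of $W$ and $\tilde O(n/(kd))$ coordinates.
- A bucket of $g_q$ contains $\tilde O(rk/d)$ non-zero entries and $\tilde O(n/d)$ coordinates.

The corresponding centered measurements, noise included, are therefore subgaussian with variance proxies $\tilde O(r/d)$ and $\tilde O(rk/d)$.

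True and empirical cumulants of order $q\ge2$ are translation invariant and multilinear, so we may center and rescale the measurements. Each mixed moment is then estimated within $\tilde O(m^{-1/2})$, except with probability $n^{-4}$, by the Marcinkiewicz–Zygmund inequality at order $O(\log n)$. Undoing the scaling and taking medians gives
$$\max_a\|\hat F_a-F_a\|_\infty=\tilde O\Big(\sqrt{k(r/d)^q/m}\Big).$$

By the assumption on $m$, private anchors survive Step 2, and every survivor satisfies
$$|F_a(a)|\ge c^q/4,\qquad \|\hat u_a-u_a\|_\infty\le\delta,\qquad\text{where } u_a=F_a/|F_a(a)|^{1-1/q}.$$

**Selection.** If $a$ is private to column $i$, then $u_a=\pm W_i$. Hence all private anchors are accepted.

Conversely, suppose $a$ is accepted. Each anchor $a'$ counted in Step 3 has $\operatorname{dist}(u_a,u_{a'})\le4\delta$ and $|u_{a'}(a')|\ge c/2$. Thus $u_a(a')\ne0$, so rows $a$ and $a'$ are both non-zero in some column. At most $\Lambda^3$ rows share two columns with row $a$. Therefore some counted $a'$ shares exactly one, say column $i$.

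Write $u_a=\sum_l\beta_lW_l$ with $\beta_l=W_{al}^{q-1}/|F_a(a)|^{1-1/q}$. If $l\ne i$ and $\beta_l\ne0$, then $u_{a'}$ vanishes on the private rows of column $l$. This gives $|\beta_l|\le4\delta/c$.

With suitable signs, the numbers $|\beta_l|^{q/(q-1)}=|W_{al}|^q/|F_a(a)|$ sum to $1$. Hence $\big||\beta_i|-1\big|\le4\Lambda\delta/c$, and
$$\operatorname{dist}(\hat u_a,W_i)\le9\Lambda^2\delta/c<c\eta/10 .$$
Distinct columns are at distance at least $c$, so Step 4 keeps exactly one vector per column.

If $HH^\top=I$ and $\sigma=0$, then $\tilde M\tilde M^\top=PWW^\top P^\top$. There is no sampling error, and the argument applies with $\delta=0$. ∎

## B Proof of Theorem 2: A Lower Bound for Every Matrix

We use the matrix Chernoff bounds [20]. Let $S$ be a sum of independent positive semidefinite matrices of dimension at most $d$ and operator norm at most $K$.

- If $\mathbb ES\succeq\mu I$, then $S\succeq\mu I/2$ except with probability $de^{-\mu/(8K)}$.
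- If $\mathbb ES\preceq\mu I$ and $s\ge6\mu$, then $S\preceq sI$ except with probability $d2^{-s/K}$.

We also need two lemmas, proved in Section B.1. The first chooses coordinates adapted to an arbitrary $P$. For $\Gamma\succeq0$, define $N_\Gamma(x)=\sup_z(2z^\top x-z^\top\Gamma z)$. This equals $x^\top\Gamma^+x$ on the range of $\Gamma$ and is infinite elsewhere.

**Lemma 1.** *For every random vector $x\in\mathbb R^d$ with finite second moment, there is $\Gamma\succeq0$ such that, with $\omega(x)=\min\{1,\Lambda d/N_\Gamma(x)\}$,*
$$\mathbb E[\omega(x)xx^\top]=\Gamma,\qquad \Pr[N_\Gamma(x)>\Lambda d]\le1/\Lambda .$$

For vectors $v=(v_1,\dots,v_t)$, put $S_j=\sum_iv_i^{\otimes j}$. Let $p_v$ be the law of $\sum_ih_iv_i+G$, where $h_i\sim\mathcal H$ and $G\sim N(0,I)$ are independent.

**Lemma 2.** *There are constants $\gamma,C>0$, depending only on $\mathcal H$ and $q$, with the following property. If $\|v_i\|^2,\|v_i'\|^2\le\epsilon\le\gamma$ for all $i$, and $S_2,S_2'\preceq\gamma I$, then*
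$$\mathrm{KL}(p_v\,\|\,p_{v'})\le C\Big(\sum_{j\le q}\kappa_j^2\|S_j-S_j'\|^2+t\epsilon^q\Big).$$

We now prove the theorem. The estimator can simulate the noise, so assume $\sigma=0$. Note that $m\le n^q$.

Apply Lemma 1 to the common law of $x_i=PW_i$. Let $t=\lfloor r/\Lambda^4\rfloor$, and let $J$ be the set of $i\le t$ with $N_\Gamma(x_i)\le\Lambda d$. In expectation, at most $t/\Lambda$ of these indices are omitted.

**Step 1: extracting Gaussian noise.** Suppose the density of $\mathcal H$ is bounded below on $[\alpha-2\zeta,\alpha+2\zeta]$. Let $\mathcal H_1$ be the uniform law on $[\alpha-\zeta,\alpha+\zeta]$ convolved with $N(0,\Lambda^{-2})$. Its density is at most $1/(2\zeta)$, and its mass outside the larger interval is $n^{-\omega(1)}$. So $\mathcal H$ is within total variation $n^{-\omega(1)}$ of a mixture $c_1\mathcal H_1+(1-c_1)\mathcal H_2$, for some law $\mathcal H_2$ and constant $c_1>0$.

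Use this mixture for all entries $H_{il}$ with $i>r/2$. This changes probabilities by $o(1)$. Let $I_l$ be the set of indices that draw from $\mathcal H_1$ in sample $l$. That sample then contains an independent Gaussian term with covariance $\Lambda^{-2}\sum_{i\in I_l}x_ix_i^\top$.

Apply matrix Chernoff to the matrices $\mathbf 1[i\in I_l]\,\omega(x_i)x_ix_i^\top$, whitened by $\Gamma$ on its range. They have norm at most $\Lambda d$ and mean $c_1I$. Since $d\ll r$, with probability $1-o(1)$ all $m$ covariances dominate $r\Lambda^{-3}\Gamma$.

Reveal $J$, the columns outside $J$ and the sets $I_l$, and suppose that this event holds. The data can then be simulated from
$$Z_l=\sum_{i\in J}H_{il}v_i+G_l\quad(l\le m),\qquad v_i=(r\Lambda^{-3}\Gamma)^{-1/2}x_i,$$
where the $G_l$ are standard Gaussian on the range of $\Gamma$.

The columns indexed by $J$ remain independent and identically distributed, and
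$$\|v_i\|^2\le\epsilon:=\Lambda^4d/r,\qquad \mathbb E\,v_iv_i^\top\preceq(2\Lambda^3/r)I .$$
By matrix Chernoff again, the event $\mathcal G=\{S_2\preceq\gamma I\}$ fails with probability $n^{-\omega(1)}$.

**Step 2: bounding the information.** Let $Q$ record whether $\mathcal G$ holds. Let it also record the entries of $S_j$, rounded to multiples of $n^{-q}$, for each $j<q$ with $\kappa_j\neq0$. Each such tensor costs $O(d^j\log n)$ bits. Hence $Q$ has entropy $o(tk)$.

The samples are independent given $W_J$, so
$$I(W_J;Z_1,\dots,Z_m)\le o(tk)+m\,I(W_J;Z_1\mid Q).$$
By convexity, $I(W_J;Z_1\mid Q)\le\mathbb E\,\mathrm{KL}(p_v\|p_{v'})$, where $v'$ is an independent copy of $v$ given $Q$.

On $\mathcal G$ we apply Lemma 2. The recorded tensors satisfy $\|S_j-S_j'\|^2\le n^{-q}\le t\epsilon^q$. Independence of the $v_i$ gives
$$\mathbb E\|S_q-S_q'\|^2\le4\,\mathbb E\|S_q-\mathbb ES_q\|^2\le4t\epsilon^q .$$
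Off $\mathcal G$, convexity bounds the divergence by $\frac12\mathbb E_h\|\sum_ih_i(v_i-v_i')\|^2=O(n^2)$. This contributes $n^{-\omega(1)}$ in expectation.

Since the columns are independent and $m\epsilon^q=o(k)$,
$$\sum_{i\in J}I(W_i;Z)\le I(W_J;Z)\le o(tk)+O(mt\epsilon^q)=o(tk).\tag{1}$$

**Step 3: from information to correlation.** We claim that for each fixed unit vector $u$,
$$\Pr\big[|\langle u,W_1\rangle|\ge\eta\|W_1\|\big]\le e^{-\Omega(k)}.\tag{2}$$
Let $B$ contain the $\lceil\sqrt{nk}\rceil$ coordinates of $u$ of largest magnitude. The other coordinates contribute at most $(k/n)^{1/4}\|W_1\|$ to the inner product. As $k/n\le1/r\to0$, the event forces $\|W_1|_B\|\ge\eta\|W_1\|/2$.

Except with probability $e^{-\Omega(k)}$, we have $\|W_1\|^2=\Omega(k)$. For a small constant $a>0$, Hoeffding's comparison with sampling with replacement gives
$$\mathbb E\exp(a\|W_1|_B\|^2)\le(1+O(|B|/n))^k=e^{o(k)}.$$
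Markov's inequality proves (2).

Conditioning on $i\in J$ at most doubles the probability in (2). A list independent of $W_i$ would therefore succeed with probability at most $2ne^{-\Omega(k)}=e^{-\Omega(k)}$. By data processing for the indicator of success, the actual list succeeds with probability $O((I(W_i;Z)+1)/k)$.

By (1), the expected number of successes among the first $t$ columns is $o(t)$, even if all indices outside $J$ count as successes. In the original model all columns have the same success probability, which completes the proof. ∎

### B.1 Additional Proofs

*Proof of Lemma 1.* Work in the span of the support of $x$. Set $\Gamma_0=\mathbb Exx^\top$ and $\Gamma_{l+1}=\mathbb E[\omega_l(x)xx^\top]$, where $\omega_l=\min\{1,\Lambda d/N_{\Gamma_l}\}$.

These matrices are positive definite. The update is monotone and $\Gamma_1\preceq\Gamma_0$, so they decrease to a limit $\Gamma$. The variational formula shows that $N_{\Gamma_l}\uparrow N_\Gamma$. Dominated convergence gives the first claim. For the second, let $l\to\infty$ in
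$$\Lambda d\,\Pr[N_{\Gamma_l}>\Lambda d]\le\mathbb E[\omega_lN_{\Gamma_l}]=\operatorname{tr}(\Gamma_l^{-1}\Gamma_{l+1})\le d.\qquad∎$$

*Proof of Lemma 2.* We join the two laws by a path along which their first $q$ cumulants change linearly, and bound its length in Wasserstein distance.

**A scalar path.** For a large constant $\tau$, let $\nu_0=N(0,\tau^2)$ and $\nu_1=\mathcal H*\nu_0$. We construct probability laws $\nu_s$, for $0\le s\le1$, with $j$th cumulant $s\kappa_j+\tau^2\mathbf 1[j=2]$ for all $j\le q$.

Divide the variable by $\tau$. The prescribed moments and those of $(1-s)\nu_0+s\nu_1$ are then both within $O(1/\tau)$ of the standard Gaussian moments. The density of the mixture is at least an absolute constant on $[-1,1]$. On this interval, add the unique polynomial of degree at most $q$ that corrects the moments of orders $0,\dots,q$. It is uniformly $O(1/\tau)$, so the density stays positive. Now restore the scale.

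The correction is polynomial in $s$ and vanishes at $s=0,1$. Writing $\dot\nu_s$ for the derivative in $s$, the measures $\nu_s$ and $|\dot\nu_s|$ have uniformly subgaussian tails. Define
$$\mathcal R_s(\phi)=\int\phi\,d\dot\nu_s-\sum_{j=1}^q\frac{\kappa_j}{j!}\int\phi^{(j)}d\nu_s .$$
The choice of cumulants gives $\mathcal R_s(e^{z\,\cdot})=O(z^{q+1})$. So $\mathcal R_s$ annihilates polynomials of degree at most $q$. Expanding $\phi$ around any point $\xi$ yields
$$\mathcal R_s(\phi)=\sum_{j>q}a_{s,j}(\xi)\phi^{(j)}(\xi),\qquad a_{s,j}(\xi)=\frac{\mathcal R_s((\cdot-\xi)^j)}{j!}.\tag{3}$$
Subgaussian tails give $|a_{s,j}(\xi)|\le C^j(j^{j/2}+|\xi|^j)/j!$, and hence $\int a_{s,j}^2\,d\nu_s\le C_1^j/j!$. For small $\gamma$, the same estimates justify (3) by absolute convergence whenever $\|\phi^{(j)}\|_\infty=O((2\sqrt\gamma)^j\sqrt{j!})$.

**A vector path.** Take $\gamma\le1/(8\tau^2)$ and let
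$$Y_s=\sum_i\xi_iv_i+\sum_i\xi_i'v_i'+G_0+G/2 .$$
Here $\xi_i\sim\nu_{1-s}$, $\xi_i'\sim\nu_s$, $G_0\sim N(0,I/4-\tau^2(S_2+S_2'))$ and $G\sim N(0,I)$ are independent. Adding independent $N(0,I/2)$ noise to $Y_0$ and $Y_1$ gives $p_v$ and $p_{v'}$.

Let $f$ be smooth and compactly supported. Because of the term $G/2$, the functions $u\mapsto\mathbb E[f(Y_s)\mid\xi_i=u]$ satisfy the derivative bound required for (3), as do those for $\xi_i'$. Differentiating each factor of the product law gives
$$\frac d{ds}\mathbb Ef(Y_s)=\sum_{j\ge1}\mathbb E\langle A_j,\nabla^jf(Y_s)\rangle,$$
where
$$A_j=\begin{cases}\kappa_j(S_j'-S_j)/j!,&j\le q,\\ \sum_i\big(a_{s,j}(\xi_i')\,v_i'^{\otimes j}-a_{1-s,j}(\xi_i)\,v_i^{\otimes j}\big),&j>q.\end{cases}$$

These symmetric tensors are independent of $G$. Integrate by parts $j-1$ times in $G$. The derivative becomes $\mathbb E\langle V_s,\nabla f(Y_s)\rangle$, where $V_s=\sum_j2^{j-1}A_j\cdot\mathrm{He}_{j-1}(G)$ and $\mathrm{He}_{j-1}$ is the Hermite tensor. By orthogonality,
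$$\mathbb E\|V_s\|^2=\sum_j4^{j-1}(j-1)!\;\mathbb E\|A_j\|^2.\tag{4}$$

Schur's inequality states that $\|X\odot Y\|_{\rm op}\le\max_iX_{ii}\,\|Y\|_{\rm op}$ for positive semidefinite $X,Y$, where $\odot$ is the entrywise product. So the Gram matrix of the tensors $v_i^{\otimes j}$ has operator norm at most $\epsilon^{j-1}$. For $j>q$ this gives $\mathbb E\|A_j\|^2\le4t\epsilon^{j-1}C_1^j/j!$. If $\gamma$ is small, these terms contribute $O(t\epsilon^q)$ to (4).

**Conclusion.** We use the following consequence of [21, Theorem 8.3.1]. Suppose a weakly continuous path of laws $\mu_s$ with finite second moments satisfies $\frac d{ds}\int f\,d\mu_s=\int\langle w_s,\nabla f\rangle\,d\mu_s$ for all such $f$. Then $\mathcal W_2(\mu_0,\mu_1)\le\int_0^1\|w_s\|_{L^2(\mu_s)}ds$.

Taking $w_s=\mathbb E[V_s\mid Y_s]$ gives a coupling with $\mathbb E\|Y_0-Y_1\|^2\le\sup_s\mathbb E\|V_s\|^2$. After adding $N(0,I/2)$ noise, joint convexity gives $\mathrm{KL}(p_v\|p_{v'})\le\mathbb E\|Y_0-Y_1\|^2$. The lemma follows from (4). ∎

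## C Proof of Theorem 3: Low-Degree Polynomials

Let $U\in\mathbb R^{d\times n}$ have orthonormal rows spanning the row space of $P$, and denote its columns by $u_j$. Set
$$\rho=k/n,\qquad \ell=\max_j\|u_j\|^2=Ld/n,\qquad \lambda=\ell/\rho .$$
The hypothesis gives
$$\lambda\le D^{-C}\sqrt r,\qquad \sqrt d\,\lambda\le D^{-C}r.\tag{5}$$

Let $w$ be a column of $W$, and let $x=Uw/\sqrt\rho$ have cumulant tensors $K_p$. These vanish for odd $p$. For a random variable $\phi$, define symmetric tensors $C_p(\phi)$ by
$$\frac{\mathbb E[\phi e^{z\cdot x}]}{\mathbb Ee^{z\cdot x}}=\sum_p\frac{\langle C_p(\phi),z^{\otimes p}\rangle}{p!}.$$
Comparing coefficients shows that every polynomial $g$ satisfies
$$\mathbb E[\phi\,g(x)]=\sum_p\frac1{p!}\langle C_p(\phi),\mathbb E\nabla^pg(x)\rangle.\tag{6}$$
When $\phi$ is a coordinate of $x$, the tensor $C_p(\phi)$ is the corresponding slice of $K_{p+1}$.

The next two lemmas are proved in Section C.1. Implied constants in this appendix are absolute and do not depend on $C$.

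**Lemma 3.** *Every polynomial $g$ of degree at most $D$ satisfies $\mathbb E\|\nabla g(x)\|^2\le7D^2\,\mathbb Eg(x)^2$.*

**Lemma 4.** *For $2\le p\le D$ and $j\neq j'$,*
$$\|K_p\|\le D^{O(p)}\sqrt d\,\lambda^{p/2-1},\qquad \|C_p(w_jw_{j'})\|\le D^{O(p)}\rho^2\lambda^{p/2}.$$

Normalize the given polynomial to have mean zero and variance one, and average it over $H$ and $\mathcal E$. The result is a polynomial $F$ of degree at most $D$ in $X=(x_1,\dots,x_r)=UW/\sqrt\rho$. It has the same covariance with the target, and $\mathbb EF^2\le1$. Since $H$ is Gaussian, $F(XO)=F(X)$ for every orthogonal matrix $O$.

Write $\nabla_i$ for the gradient in $x_i$. For a word $\mathbf i=(i_1,\dots,i_s)\in[r]^s$, put
$$T_{\mathbf i}=\mathbb E\,\nabla_{i_1}\otimes\dots\otimes\nabla_{i_s}F .$$
This vanishes for $s>D$. If letter $a$ occurs $\mu_a$ times, define the *excess* of the word as $e=\sum_a\max\{\mu_a-2,0\}$.

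**Words with no excess.** Such a word uses a set $I$ of at least $s/2$ letters. Let
$$F_I=\prod_{i\in I}(1-\mathbb E_i)\prod_{i\notin I}\mathbb E_i\,F,$$
where $\mathbb E_i$ averages over $x_i$. Replacing $F$ by $F_I$ does not change $T_{\mathbf i}$, because every variable in $I$ is differentiated.

The components $F_I$ are orthogonal and $F$ is symmetric in the columns. Hence $\mathbb EF_I^2\le\binom r{|I|}^{-1}\le(D/r)^{s/2}$. Applying Lemma 3 $s$ times gives
$$\|T_{\mathbf i}\|\le\beta^s,\qquad\beta=3D^2r^{-1/4}.\tag{7}$$

**General words.** Let $\mathcal M$ be the maximum of $\|T_{\mathbf i}\|/(\beta^s(4D)^e)$ over words with $1\le s\le D$. Consider a word in which some letter $a$ occurs $\mu\ge3$ times. Reorder it as $(\mathbf i',a)$, and choose a letter $b$ that does not occur. Rotation invariance gives
$$x_b\cdot\nabla_aF=x_a\cdot\nabla_bF .$$
Apply $\nabla_{\mathbf i'}\otimes\nabla_b$ to both sides and take expectations. Three kinds of terms arise.

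1. Differentiating the factor $x_b$ on the left gives $T_{\mathbf i}$.
2. Differentiating the factor $x_a$ on the right gives $\mu-1\le D$ tensors. In each, two copies of $a$ in $\mathbf i$ have become $b$, so the excess is at most $e-1$.
3. One term on each side retains its factor $x_b$ or $x_a$. Expand these by (6). The two terms containing $K_2$ both contract it with $\nabla_a\otimes\nabla_b$, so they cancel. For each even $p\ge4$, there remain two contractions of $K_p/(p-1)!$ with tensors whose words have length $s+p$ and excess at most $e+p$.

Put $B=4D\beta$. Contraction is submultiplicative in the Euclidean norm, so
$$\frac{\|T_{\mathbf i}\|}{\beta^s(4D)^e}\le\mathcal M\Big(\frac14+2\sum_{4\le p\le D,\ p\text{ even}}\frac{\|K_p\|B^p}{(p-1)!}\Big).$$
By Lemma 4 and (5), $\|K_p\|B^p\le D^{O(p)-C(p/2-1)}\le1$ when $C$ is large. The factor in parentheses is then less than $1$. Unless $\mathcal M=0$, the maximum is therefore attained at a word with no excess. By (7), $\mathcal M\le1$. In particular,
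$$\|\mathbb E\nabla_1^pF\|\le B^p\qquad\text{for all }p\ge1 .$$

**The correlation.** The target $\Phi=\sum_iW_{ji}W_{j'i}$ has mean zero and variance at least $r\rho^2/2$. Sign symmetry gives $C_0(w_jw_{j'})=0$ and $C_1(w_jw_{j'})=0$. By (6), Lemma 4 and (5),
$$|\mathbb E\Phi F|\le r\rho^2\sum_{p=2}^D\big(D^{O(1)}\sqrt\lambda\,B\big)^p\le D^{O(1)}\sqrt r\,\rho^2\lambda .$$
The correlation is thus at most $D^{O(1)}\rho\lambda$. Since $\rho\le1/r$, this is at most $r^{-1/2}$ by (5). ∎

### C.1 Additional Proofs

*Proof of Lemma 3.* Put $h(w)=g(Uw/\sqrt\rho)$, so that $\|\nabla g\|^2=\rho\|\nabla h\|^2$. Write $\mathbb E_k$ and $\|\cdot\|_k$ for expectation and $L^2$ norm when the support $S$ has size $k$.

The Hermite expansion gives three facts for polynomials of degree at most $D$ in standard Gaussian variables:
$$\sum_j\mathbb E(\partial_jh)^2\le D\,\mathbb Eh^2,\qquad \sum_j\mathbb E\operatorname{Var}_jh\le D\,\mathbb Eh^2,\qquad \phi(0)^2\le(D+1)\mathbb E\phi^2 .$$
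Here $\operatorname{Var}_j$ is the variance in the $j$th variable, and $\phi$ is univariate.

Conditioning on $S$, the first fact bounds the contribution of $j\in S$ by $D\|h\|_k^2$. For the other coordinates,
$$\mathbb E_k\sum_{j\notin S}(\partial_jh)^2=\frac{n-k}{k+1}\,\mathbb E_{k+1}\sum_{j\in S}(\partial_jh)^2\big|_{w_j=0}\le\frac{D(D+1)}\rho\|h\|_{k+1}^2 .$$

Zeroing a uniformly random non-zero entry turns a $(k+1)$-sparse column into a $k$-sparse one. By the second and third facts, this changes $h$ in mean square by at most
$$\frac{D(D+2)}{k+1}\|h\|_{k+1}^2\le\tfrac14\|h\|_{k+1}^2 .$$
So $\|h\|_{k+1}\le2\|h\|_k$. The resulting constant is at most $D+4D(D+1)\le7D^2$. ∎

*Proof of Lemma 4.* We first show that if $j_1,\dots,j_s$ take $t$ distinct values and $2\le s\le D+2$, then
$$|\operatorname{cum}(w_{j_1},\dots,w_{j_s})|\le s^{O(s)}\,k\,n^{-t}.\tag{8}$$

Put $z=1/n$. A mixed moment involving a set $J$ of distinct coordinates equals the corresponding moment of independent Gaussians multiplied by
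$$\prod_{0\le i<|J|}\frac{\rho-iz}{1-iz}.$$
The cumulant is therefore an analytic function of $(\rho,z)$ on $|\rho|\le1$, $|z|\le1/(2s)$. It is bounded there by $s^{O(s)}$ and vanishes at $\rho=0$. By the maximum principle, (8) follows if it is divisible by $z^{t-1}$.

Fix $\rho\ne0$ and, for small $z$, write the product as $\rho^{|J|}e^{\varphi(|J|)}$. The coefficient of $z^a$ in $\varphi(y)$ is a polynomial in $y$ of degree at most $a+1$. Newton's difference formula then gives
$$\varphi(|J|)=\sum_{J'\subseteq J,\ |J'|\ge2}\theta_{J'},\qquad\theta_{J'}=O(z^{|J'|-1}).$$

Regard the cumulant as an entire function of free variables $\theta_{J'}$. If the sets with $\theta_{J'}\ne0$ do not connect all $t$ coordinates, the moments factor across a bipartition and the cumulant vanishes. So every monomial in its Taylor series involves a connected family of sets. Such a family has $\sum(|J'|-1)\ge t-1$. This proves (8).

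The cumulant depends only on the pattern of equalities among the indices. By Möbius inversion, the order-$s$ cumulant tensor of $w$ is
$$\sum_\pi c_\pi\bigotimes_{E\in\pi}\Big(\sum_{l=1}^ne_l^{\otimes E}\Big),\qquad|c_\pi|\le s^{O(s)}k\,n^{-|\pi|},$$
where $\pi$ ranges over partitions of $[s]$. The bound holds because $c_\pi$ is a combination of cumulants whose patterns refine $\pi$. By sign symmetry, only partitions into even blocks occur.

Apply $U/\sqrt\rho$ in every mode, and assign one factor $1/n$ to each block. For even $b\ge2$,
$$\Big\|\sum_lu_l^{\otimes b}\Big\|^2=\sum_{l,l'}\Pi_{ll'}^b\le d\,\ell^{b-2}.$$
So a block of size $b$ contributes at most $\lambda^{b/2}\sqrt d/(n\ell)$. Since $\sqrt d/(n\ell)\le1$ and $k/(n\ell)=1/\lambda$, the bound on $K_p$ follows.

Next contract one mode with $e_j$, or two modes with $e_j$ and $e_{j'}$, and apply $U/\sqrt\rho$ in the other $p$ modes. A block containing both contracted modes vanishes. A block containing one of them and $b$ other modes contributes at most $\lambda^{b/2}/n$. Up to factors $(p+2)^{O(p+2)}$, this gives
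$$\|\operatorname{cum}(w_j,x,\dots,x)\|\le\rho\lambda^{p/2},\qquad\|\operatorname{cum}(w_j,w_{j'},x,\dots,x)\|\le\rho^2\lambda^{p/2}.$$

If $\psi$ is the cumulant generating function of $w$, the generating function of $C_p(w_jw_{j'})$ is $\partial_j\partial_{j'}\psi+\partial_j\psi\,\partial_{j'}\psi$, evaluated at $U^\top z/\sqrt\rho$. The second bound of the lemma follows. ∎

## D Proof of Proposition 1: Matching the Imbalance Bound

Choose $A\subseteq[n]$ uniformly at random with size $\lceil n/L\rceil$, and let $b=\lfloor d/(3R)\rfloor$. In each of $R$ repetitions, take three independent CountSketch matrices with $b$ rows. Each places one random sign in a uniformly random row of every column on which it acts. Two of them, $S_1$ and $S_2$, act on $A$. The third, $S_3$, acts on all coordinates. Stack them to form $P$.

**Imbalance.** Every column has $\|P_j\|^2\le3R$, and $\mathbb EP_jP_j^\top=I/b$ for $j\in A$. Since $d\ll r\le|A|$, matrix Chernoff gives $PP^\top\succeq|A|I/(2b)$ with probability $1-o(1)$. So $P$ has rank $3Rb$ and leverage scores at most $6Rb/|A|$. Its imbalance is at most $2L$.

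**Recovery on $A$.** Polynomially many samples determine $PWW^\top P^\top$ to any fixed inverse-polynomial accuracy. The hypotheses imply $k\le r$, so $W$ is regular with probability $1-o(1)$. Let $k'=k/L\ge\sqrt k$. With probability $1-o(1)$, the submatrix $W_A$ is regular with sparsity $2k'$ and a smaller constant $c$.

Run Algorithm 1 on $W_A$ with $q=2$, using $S_1,S_2$, undoing their known signs, and treating every row as an anchor. The matrix $W_AW_A^\top$ has $O(rk'^2)$ non-zero entries, with $\tilde O(k')$ in each row. The collision probability is therefore $\tilde O(rk'^2/b^2+k'/b)\le1/10$. The selection argument of Appendix A returns $W_A$ to any fixed inverse-polynomial accuracy. These errors change the estimates below by $o(1)$.

**The remaining coordinates.** Let $\Sigma=WW_A^\top$. Bounding row and column sums gives $\|\Sigma\|_{\rm op}^2=\tilde O(kk')$, and hence $\|\Sigma\|^2=\tilde O(rkk')$.

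For column $i$, let $y=(W_A)_i/\|(W_A)_i\|^2$. Regularity gives $\|y\|^2=O(1/k')$ and $(\Sigma y)_j=W_{ji}+\tilde O(1/k')$. In each repetition we can compute
$$e_j^\top S_3^\top\,(S_3\Sigma S_1^\top)\,S_1y .$$

For a CountSketch matrix $S$ and a fixed vector $u$, the vector $S^\top Su$ has mean $u$ and covariance at most $(2\|u\|^2/b)I$. Our estimate therefore has mean $(\Sigma y)_j$ and variance at most
$$4\|y\|^2\Big(\frac{\|\Sigma\|_{\rm op}^2}b+\frac{\|\Sigma\|^2}{b^2}\Big)=\tilde O\Big(\frac kb+\frac{rk}{b^2}\Big)=o(1).$$
Here we used $k\le\sqrt{rk}\le k\sqrt r/L\ll d$. By Chebyshev's inequality, each repetition has error $o(1)$ with probability at least $9/10$. Taking the median over repetitions and a union bound over $i,j$ completes the proof. ∎
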